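\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A short derivation of the bias of matching before a Difference in Differences analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy evaluations often match treated and comparison units before computing a Difference in Differences (DiD) estimate.
Ham and Miratrix found the exact bias of this practice in a Gaussian linear model with observed and latent confounders, and showed that it depends on the reliability of the pre-treatment outcome.
Their proof inverts the covariance matrix of the matching variables and then simplifies the result.
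We give a proof that needs neither step.
After removing the observed covariate, we split the latent confounder into a part that matching balances exactly and a part that matching leaves alone.
Checking the split takes one covariance, whose two terms cancel.
The same identity handles any number of periods and confounders, with no stability assumption on the pre-treatment slopes.
\end{abstract}

\section{Introduction}

To learn how a principal's departure affects test scores, \citet{bartanen} compared score changes at schools that lost a principal with changes at schools that did not.
Such a Difference in Differences (DiD) comparison is valid when the two groups would otherwise have moved in parallel.
Doubting this, they first matched schools on demographics and past scores.
Matching on past scores has a price, however.
A comparison school may resemble a treated school only because it had an unusual year, and it will then drift back toward its own mean \citep{daw}.

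\citet{hm}, henceforth HM, weigh this cost against the benefit of matching.
Their main result (HM, Theorem~4.1) gives the bias of four estimators when parallel trends may fail both before and after conditioning on covariates.
The formulas are compact, but the published derivation passes through much longer expressions that cancel only at the end.
This paper reaches the compact formulas directly.

The relevant earlier work falls into three groups.
The first studies adjustment for an error-prone measure of a confounder, and has long recognized that such adjustment undercorrects \citep{kahneman,cochran,lockwood}.
Within this group, \citet{kim} use linear graphical models to compare conditioning on a pretest with differencing it out.
The second studies regression on several noisy proxies; \citet[Proposition~1]{kallus}, for example, compute its bias with the Sherman--Morrison--Woodbury formula.
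The third, and closest, consists of HM and its sequel by \citet{ge}, who add variance results and generalize the bias results.
The two-period analysis of the sequel starts from the same expanded conditional mean as HM's proof (see its Remark~3.2).

Our ingredients are classical.
Splitting a normal vector into uncorrelated parts is the textbook route to normal conditioning \citep[Section~2.5]{anderson}.
The weights in our split are those of the true-score regression of \citet{kelley} and, in matrix form, of the mixed model equations \citep{henderson}.
Removing the observed covariates from the latent confounder is a step HM take in their Appendix~D.2, where it is combined with block matrix inversion.
Our contribution is an argument in which these ideas act directly on differences in group means, so that the conditional mean of the confounder never has to be expanded.

Section~\ref{sec:model} sets out the model and two rules that follow from the definition of matching.
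Section~\ref{sec:main} states HM's theorem and explains the argument.
Section~\ref{sec:general} treats several periods and confounders.
Complete proofs are in Appendix~\ref{app:proofs}.
The only fact about normal conditioning that they use is that uncorrelated, jointly normal vectors are independent.

\section{A Model for Matching Before DiD}
\label{sec:model}

\subsection{The Linear Structural Equations}

We use HM's model.
Units are independent and identically distributed, so we drop the unit index.
Let $Z\in\{0,1\}$ indicate treatment, with $0<P(Z=1)<1$.
The latent confounder $\theta$ and the observed covariate $X$ satisfy
\begin{equation}
\begin{pmatrix}\theta\\X\end{pmatrix}\Bigm| Z=z\ \sim\
N\left(\begin{pmatrix}\mu_{\theta,z}\\\mu_{x,z}\end{pmatrix},
\begin{pmatrix}\sigma_\theta^2&\rho\sigma_\theta\sigma_x\\\rho\sigma_\theta\sigma_x&\sigma_x^2\end{pmatrix}\right).
\label{eq:covariates}
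\end{equation}
The untreated potential outcomes at times $t=0,1$ are
\begin{equation}
Y_t(0)=\beta_{0,t}+\beta_{\theta,t}\theta+\beta_{x,t}X+\epsilon_t,
\label{eq:outcomes}
\end{equation}
where the errors are independent $N(0,\sigma_E^2)$ variables, jointly independent of $(\theta,X,Z)$.
We observe $Y_0=Y_0(0)$ and $Y_1=Y_1(0)+Z\{Y_1(1)-Y_1(0)\}$.
Treatment effects may vary across units, and the target is $\tau=E\{Y_1(1)-Y_1(0)\mid Z=1\}$.

Write $\delta_\theta=\mu_{\theta,1}-\mu_{\theta,0}$ for the imbalance in $\theta$ and $\Delta_\theta=\beta_{\theta,1}-\beta_{\theta,0}$ for the change in its slope, and define $\delta_x,\Delta_x$ likewise.
We require only that the denominators in Theorem~\ref{thm:main} be nonzero.
In particular, $\beta_{\theta,0}=0$, $\rho=\pm1$ and $\sigma_E=0$ are each allowed.
The requirement says that $(X,Y_0)$ has a nonsingular normal law in each group, so the matched means below are well defined.

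\subsection{Gaps Before and After Matching}
\label{sec:rules}

Let $E_z$ denote expectation given $Z=z$.
For a variable $A$, define its \emph{raw gap}, and its \emph{matched gap} after exact matching on $W$, by
\[
D(A)=E_1(A)-E_0(A),\qquad D_W(A)=E_1\{A-E_0(A\mid W)\}.
\]
Both are linear in $A$. The matched gap obeys two rules.
\begin{enumerate}
\item[(R1)] If $A$ is a function of $W$, then $E_0(A\mid W)=A$, so $D_W(A)=0$.
\item[(R2)] If $A$ is independent of $W$ among controls, then $E_0(A\mid W)=E_0(A)$, so $D_W(A)=D(A)$.
\end{enumerate}
All variances and covariances below are taken among controls.
We apply (R2) only to affine functions of $\theta$, $X$ and the errors.
These are jointly normal among controls, so it is enough to check that $\Cov(A,W)=0$.

HM study the difference in means, the unmatched DiD, and the DiD after exact matching on $X$ or on $W=(X,Y_0)$.
In our notation, their definitions of the four expected values read
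\begin{equation}
\begin{aligned}
E[\hat\tau_{DiM}]&=D(Y_1), & E[\hat\tau_{DiD}]&=D(Y_1-Y_0),\\
E[\hat\tau^X_{DiD}]&=D_X(Y_1-Y_0),\qquad & E[\hat\tau^{X,Y_0}_{DiD}]&=D_W(Y_1-Y_0).
\end{aligned}
\label{eq:estimators}
\end{equation}
The difference $Y_1-Y_1(0)$ vanishes among controls and has mean $\tau$ among the treated.
Each bias is therefore the corresponding gap in \eqref{eq:estimators} with $Y_1(0)$ in place of $Y_1$.

\section{The Four Biases}
\label{sec:main}

We state the full result and then use a special case to show why it holds.

\begin{theorem}[Bias with and without matching; HM, Theorem~4.1]
\label{thm:main}
Under Equations~\eqref{eq:covariates} and~\eqref{eq:outcomes},
\begin{align*}
E[\hat\tau_{DiM}]-\tau&=\beta_{\theta,1}\delta_\theta+\beta_{x,1}\delta_x,\\
E[\hat\tau_{DiD}]-\tau&=\Delta_\theta\delta_\theta+\Delta_x\delta_x,\\
E[\hat\tau^X_{DiD}]-\tau&=\Delta_\theta\Big(\delta_\theta-\rho\frac{\sigma_\theta}{\sigma_x}\delta_x\Big),\\
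E[\hat\tau^{X,Y_0}_{DiD}]-\tau&=\beta_{\theta,1}(1-r_{\theta\mid x})\Big(\delta_\theta-\rho\frac{\sigma_\theta}{\sigma_x}\delta_x\Big),
\end{align*}
where the conditional reliability is
\[
r_{\theta\mid x}=1-\frac{\Var(Y_0\mid Z=0,X,\theta)}{\Var(Y_0\mid Z=0,X)}
=\frac{\beta_{\theta,0}^2\sigma_\theta^2(1-\rho^2)}{\beta_{\theta,0}^2\sigma_\theta^2(1-\rho^2)+\sigma_E^2}.
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\subsection{Equal Signal and Noise Case}

Suppose there is no covariate and $Y_0=\theta+\epsilon_0$, with $\sigma_\theta=\sigma_E$, so that the reliability is $1/2$. Write
\[
2\theta=(\theta+\epsilon_0)+(\theta-\epsilon_0).
\]
The sum is the matching variable, so matching closes its gap.
The difference is uncorrelated with the sum, so it keeps its raw gap $\delta_\theta$.
The matched gap in $\theta$ is thus $\delta_\theta/2$.
The general proof makes two changes: it first removes $X$ from $\theta$, and it weights the difference so that it stays uncorrelated with the matching variables.

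\subsection{Comparison with the Original Proof}

For the fourth formula, HM (Appendix~D.1) write out the $3\times3$ covariance matrix of $(\theta,X,Y_0)$ and invert a $2\times2$ block.
They express the conditional mean of $\theta$ through three auxiliary polynomials, average it over the treated group, and leave the final simplification to the reader.
The slope $\beta_{x,0}$ is carried through every step, although the answer does not involve it.

Here the identity~\eqref{eq:split} and the covariance~\eqref{eq:check} replace all of this.
Rule (R1) discards the slopes of $X$ at the outset, and the bias appears already factored.
Nor do we quote the normal conditional mean formula or Kelley's formula, which would only move the calculation into a citation.

\section{Several Periods and Vector Confounders}
\label{sec:general}

Now let $t=0,\dots,T-1$ be pre-treatment periods, with treatment at time $T$.
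Given $Z$, let $\theta\in\mathbb R^q$ and $X\in\mathbb R^p$ be jointly normal, with mean differences $\delta_\theta,\delta_x$ and a covariance matrix common to both groups.
(If $p=0$, drop all terms involving $X$.)
With errors as before, let
\[
Y_t(0)=\beta_{0,t}+\beta_{\theta,t}^\top\theta+\beta_{x,t}^\top X+\epsilon_t .
\]
Stack $X,Y_0,\dots,Y_{T-1}$ into $W$.
Write $\Sigma_{\theta W}=\Cov(\theta,W)$ and so on, and assume, as HM's formula does, that $\Sigma_{WW}$ is invertible.
With $\bar Y=T^{-1}\sum_{t<T}Y_t$, the estimators $\hat\tau_{gDiD}$, $\hat\tau^X_{gDiD}$ and $\hat\tau^W_{gDiD}$ have expected values $D(Y_T-\bar Y)$, $D_X(Y_T-\bar Y)$ and $D_W(Y_T-\bar Y)$.

Put $\Delta_\theta=\beta_{\theta,T}-T^{-1}\sum_{t<T}\beta_{\theta,t}$, and define $\Delta_x$ likewise.
Let $B$ be the $T\times q$ matrix with rows $\beta_{\theta,0}^\top,\dots,\beta_{\theta,T-1}^\top$, and set
\[
\tilde\delta=\delta_\theta-\Sigma_{\theta X}\Sigma_{XX}^{-1}\delta_x,\qquad
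V=\Sigma_{\theta\theta}-\Sigma_{\theta X}\Sigma_{XX}^{-1}\Sigma_{X\theta}.
\]

\begin{theorem}[Bias with several periods]
\label{thm:general}
In this model,
\begin{align}
E[\hat\tau_{gDiD}]-\tau&=\Delta_\theta^\top\delta_\theta+\Delta_x^\top\delta_x,\label{eq:g1}\\
E[\hat\tau^X_{gDiD}]-\tau&=\Delta_\theta^\top\tilde\delta,\label{eq:g2}\\
E[\hat\tau^W_{gDiD}]-\tau&=\beta_{\theta,T}^\top\{\delta_\theta-\Sigma_{\theta W}\Sigma_{WW}^{-1}D(W)\},\label{eq:g3}
\end{align}
where $D(W)$ stacks $\delta_x$ and the numbers $\beta_{\theta,t}^\top\delta_\theta+\beta_{x,t}^\top\delta_x$ for $t<T$.
If $\sigma_E>0$, then also
\begin{equation}
E[\hat\tau^W_{gDiD}]-\tau=\sigma_E^2\,\beta_{\theta,T}^\top(\sigma_E^2I_q+VB^\top B)^{-1}\tilde\delta.
\label{eq:g4}
\end{equation}
\end{theorem}

Appendix~\ref{app:general} contains the proof.
Equations~\eqref{eq:g1}--\eqref{eq:g3} are HM's Theorem~5.1.
Equation~\eqref{eq:g4} shows the role of reliability, most clearly when $q=1$.

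\begin{corollary}[One latent confounder]
\label{cor:one}
If $q=1$ and $\sigma_E>0$, then
\[
E[\hat\tau^W_{gDiD}]-\tau=\beta_{\theta,T}(1-r)\tilde\delta,
\qquad
r=\frac{V\sum_{t<T}\beta_{\theta,t}^2}{V\sum_{t<T}\beta_{\theta,t}^2+\sigma_E^2}.
\]
If also $\beta_{\theta,T}\tilde\delta\ne0$, then matching on $W$ gives no more absolute bias than matching on $X$ alone exactly when $r\ge1-|\Delta_\theta/\beta_{\theta,T}|$.
\end{corollary}

HM prove this formula in two cases.
Their Theorem~5.2 has no covariates and uses the Sherman--Morrison formula.
Their Theorem~5.4 has constant pre-treatment slopes; it uses a block inverse and an equicorrelation inverse, and treats uncorrelated and correlated confounders in turn.
Corollary~\ref{cor:one} contains both cases.
It also shows that the population version of their rule for matching on past outcomes is exact without constant slopes, a point they examine by simulation in their Appendix~B.
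Since \citet{ge} also relax assumptions in HM's bias results, we claim no priority for these formulas.

\section{Concluding Remarks}

HM's bias formulas follow from two properties of exact matching: it closes the gap in any function of the matching variables, and it preserves the gap in anything independent of them among controls.
The latent confounder is a sum of one term of each kind, and the reliability determines how its imbalance is shared between them.

Our analysis has the same scope as HM's bias theorems.
It concerns population quantities under exact matching and a linear outcome model.
It does not address inexact matches, sampling variance, or the estimation of reliability from data.

\appendix

\section{Proofs of the Theorems}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{No matching.}
Taking means in \eqref{eq:outcomes} gives $D(Y_t(0))=\beta_{\theta,t}\delta_\theta+\beta_{x,t}\delta_x$, which yields the first two formulas.

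\paragraph{Matching on $X$.}
Let $\tilde\theta=\theta-\rho(\sigma_\theta/\sigma_x)X$.
It is uncorrelated with $X$, has variance $v=\sigma_\theta^2(1-\rho^2)$, and has raw gap $\tilde\delta=\delta_\theta-\rho(\sigma_\theta/\sigma_x)\delta_x$.
By \eqref{eq:outcomes},
\begin{equation}
Y_t(0)=\tilde Y_t+(\text{an affine function of }X),\qquad\text{where }\tilde Y_t=\beta_{\theta,t}\tilde\theta+\epsilon_t.
\label{eq:resid}
\end{equation}
Since $\tilde Y_t$ is uncorrelated with $X$, (R1) and (R2) give $D_X(Y_t(0))=D(\tilde Y_t)=\beta_{\theta,t}\tilde\delta$.
Differencing over $t$ gives the third formula.

\paragraph{Matching on $W=(X,Y_0)$.}
Put $b=\beta_{\theta,0}$.
By \eqref{eq:resid}, $Y_0$ has variance $\sigma_E^2+b^2v$ given $X$ and variance $\sigma_E^2$ given $(X,\theta)$.
Hence $1-r_{\theta\mid x}=\sigma_E^2/(\sigma_E^2+b^2v)$, as stated.
Now write
\begin{equation}
(\sigma_E^2+b^2v)\,\tilde\theta=bv\,\tilde Y_0+(\sigma_E^2\tilde\theta-bv\,\epsilon_0).
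\label{eq:split}
\end{equation}
The first term on the right is a function of $W$.
The second is uncorrelated with $W$, because it is uncorrelated with $X$ and its covariance with $\tilde Y_0$ is
\begin{equation}
\Cov(\sigma_E^2\tilde\theta-bv\,\epsilon_0,\ b\tilde\theta+\epsilon_0)=\sigma_E^2bv-bv\sigma_E^2=0.
\label{eq:check}
\end{equation}
Applying (R1) and (R2) to \eqref{eq:split} gives $(\sigma_E^2+b^2v)D_W(\tilde\theta)=\sigma_E^2\tilde\delta$.
Finally, $\epsilon_1$ is independent of $W$ among controls and has raw gap zero, so the same two rules give
\[
D_W(Y_1(0)-Y_0)=\beta_{\theta,1}D_W(\tilde\theta)=\beta_{\theta,1}(1-r_{\theta\mid x})\tilde\delta .
\]
This is the fourth formula. \qed

\subsection{Proof of Theorem~\ref{thm:general} and Corollary~\ref{cor:one}}
\label{app:general}

As in Section~\ref{sec:rules}, each bias is the corresponding gap of $Y_T(0)-\bar Y$, and taking means gives \eqref{eq:g1}.
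Let $\tilde\theta=\theta-\Sigma_{\theta X}\Sigma_{XX}^{-1}X$.
It is uncorrelated with $X$, has covariance matrix $V$, and has raw gap $\tilde\delta$.
Equation~\eqref{eq:resid} holds with $\tilde Y_t=\beta_{\theta,t}^\top\tilde\theta+\epsilon_t$, and $\epsilon_T$ is independent of $W$ among controls.
The two rules therefore give
\[
D_X(Y_t(0))=\beta_{\theta,t}^\top\tilde\delta,\qquad
D_W(Y_T(0)-\bar Y)=\beta_{\theta,T}^\top D_W(\tilde\theta).
\]
The first equality proves \eqref{eq:g2}.
The vector $\theta-\Sigma_{\theta W}\Sigma_{WW}^{-1}W$ is uncorrelated with $W$ and differs from $\tilde\theta$ by a function of $W$.
Its raw gap thus equals $D_W(\tilde\theta)$, which proves \eqref{eq:g3}.

For \eqref{eq:g4}, let $\epsilon=(\epsilon_0,\dots,\epsilon_{T-1})^\top$ and $\tilde Y=B\tilde\theta+\epsilon$.
The identity~\eqref{eq:split} becomes
\[
(\sigma_E^2I_q+VB^\top B)\,\tilde\theta=VB^\top\tilde Y+(\sigma_E^2\tilde\theta-VB^\top\epsilon).
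\]
The first term on the right is a function of $W$.
The second is uncorrelated with $X$, and its covariance with $\tilde Y$ is $\sigma_E^2VB^\top-VB^\top\sigma_E^2=0$, so it is uncorrelated with $W$.
Hence
\[
(\sigma_E^2I_q+VB^\top B)\,D_W(\tilde\theta)=\sigma_E^2\tilde\delta .
\]
When $\sigma_E>0$ the matrix on the left is invertible, because $VB^\top B$ has the same nonzero eigenvalues as the positive semidefinite matrix $BVB^\top$.
This proves \eqref{eq:g4}.

For $q=1$ we have $B^\top B=\sum_{t<T}\beta_{\theta,t}^2$, so \eqref{eq:g4} is the formula in Corollary~\ref{cor:one}.
Dividing the inequality $|\beta_{\theta,T}(1-r)\tilde\delta|\le|\Delta_\theta\tilde\delta|$ by $|\beta_{\theta,T}\tilde\delta|$, and using $r\le1$, gives the stated criterion. \qed

\end{document}
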